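# A Short Proof of Kaśkosz's Necessary Condition for Minmax Controls

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Kaśkosz's necessary condition for an open-loop minmax control, under her hypotheses: compact control and disturbance sets, the first of them convex, integrably bounded dynamics of class $C^1$ in the state and the control, and a locally Lipschitz terminal cost. The condition is read off from the compactness of one finite-dimensional reachable set.

## 1. Introduction

A controller selects a function of time, and an opponent answers with a time-varying disturbance chosen to make the terminal cost large. Kaśkosz [6, Theorem 1] showed, under the hypotheses of Section 2, that a control with the least worst-case cost satisfies a minmax form of the local maximum principle.

We reprove this theorem by adding two coordinates to the state: the size $s$ of a perturbation of the control, and the resulting difference quotient of trajectories. The enlarged system extends continuously to $s=0$, and its relaxed reachable set is compact. Optimality gives a pair of inequalities at suitable points of this set. Letting $s\to0$ in them gives the theorem, by the definition of Clarke's directional derivative.

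## 2. Problem Formulation

Let $U\subset R^p$ and $V\subset R^q$ be nonempty and compact, with $U$ convex. Write $\mathcal M$ and $\mathcal N$ for the sets of measurable maps from $[0,1]$ into $U$ and $V$. For $u\in\mathcal M$ and $v\in\mathcal N$, let $x_{u,v}:[0,1]\to R^m$ solve

$$\dot x(t)=f(t,x(t),u(t),v(t)),\qquad x(0)=x_0. \tag{2.1}$$

The hypotheses are those of [6]. The bounds hold for all $t\in[0,1]$, $u\in U$, $v\in V$.

(A1) $f$ is measurable in $t$ and continuous in $(x,u,v)$.

(A2) For each $t$, the derivatives $f_x$, $f_u$ exist and depend continuously on $(x,u,v)$.

(A3) On each ball $|x|\le r$, the map $f(t,\cdot,u,v)$ has a Lipschitz constant $k_r(t)$, with $k_r\in L^1[0,1]$.

(A4) $|f(t,x,u,v)|\le a(t)|x|+b(t)$, with $a,b\in L^1[0,1]$.

(A5) On a closed ball $B=B(0,\bar r)$ containing all trajectories, $|f_x|\le l(t)$ and $|f_u|\le l(t)$, with $l\in L^1[0,1]$.

Given a locally Lipschitz function $h:R^m\to R$, put

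$$I(u)=\sup_{v\in\mathcal N}h(x_{u,v}(1)). \tag{2.2}$$

A *minmax control* is a minimizer of $I$ on $\mathcal M$.

The only earlier proof of Theorem 1 known to me is the one in [6]. It identifies $I$ with a maximum over relaxed disturbances. It then proves joint continuity in the control and the disturbance, first for trajectories and then for their variations. After that it applies the mean value theorem for generalized gradients, differentiability of solutions with respect to a parameter, and the ordinary mean value theorem, and it takes a limit of generalized gradients. Here these steps are replaced by one application of an elementary compactness lemma, which is proved in full.

Related results have other hypotheses and conclusions. Warga [12, Chapters IX, X] and Palladino [8] treat adverse controls with the minimizing player relaxed as well. Vinter [11] proves a maximum principle for an unknown parameter in a compact metric space, and [9], [10] also concern unknown parameters. Vinter's theorem cannot in general be applied with relaxed disturbances as the parameters, since its conclusion may then fail (see Section 6).

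The ingredients of the present proof are classical. Lemma 1 is the compactness theorem for relaxed trajectories, as in Filippov [4] and Warga [12]. Formula (4.1) is Hadamard's lemma, familiar from proofs of smooth dependence on parameters [5, Chapter V]. Testing optimality against the worst reply to the perturbed control is Danskin's idea [2], also used in [6]; for the use of approximate maximizers in it see, for example, [7]. The adjoint computation is the usual one, as in [6]. The contribution of this note is the reduction of the whole theorem to the reachable set of system (4.3).

## 3. The main theorem

Let $\mathcal S$ be the set of *relaxed disturbances*. These are the maps $\mu$ from $[0,1]$ to the probability measures on $V$ such that $t\mapsto\int_Vc\,d\mu(t)$ is measurable for every $c\in C(V)$. We identify $v\in\mathcal N$ with $t\mapsto\delta_{v(t)}$. A measure written in place of $v$ means an average:

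$$\varphi(\dots,\mu(t))=\int_V\varphi(\dots,v)\,\mu(t)(dv).$$

Averaging preserves the Carathéodory conditions and the bounds above. So (2.1), with $\mu$ in place of $v$, has a unique solution $x_{u,\mu}$.

As in [6], the ball $B$ is understood to contain these trajectories too. The radius obtained from (A4) by Gronwall's inequality has this property. So does any radius bounding the ordinary trajectories, since they approximate the relaxed ones uniformly [12]. That approximation theorem has no other role here.

By an *integrand* on a compact set $K$ we mean a function $\varphi(t,y)$ on $[0,1]\times K$ that is measurable in $t$ and continuous in $y$, with $\max_y|\varphi(t,y)|$ integrable. We use two standard facts, neither of which involves differential equations.

**Weak compactness** [12, Chapter IV]. Every sequence in $\mathcal S$ has a subsequence $\mu_n$ converging to some $\mu\in\mathcal S$, in the sense that

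$$\int_0^1\varphi(t,\mu_n(t))\,dt\to\int_0^1\varphi(t,\mu(t))\,dt\quad\text{for every integrand }\varphi\text{ on }V. \tag{3.1}$$

**Clarke's derivative** [1, Section 2.1]. The function

$$h^\circ(\xi;\eta)=\limsup_{\xi'\to\xi,\ \eta'\to\eta,\ s\downarrow0}\frac{h(\xi'+s\eta')-h(\xi')}{s}$$

is upper semicontinuous, and the generalized gradient $\partial h(\xi)$ satisfies

$$h^\circ(\xi;\eta)=\max_{\zeta\in\partial h(\xi)}\langle\zeta,\eta\rangle. \tag{3.2}$$

The usual definition keeps $\eta'=\eta$. This gives the same value because $h$ is locally Lipschitz.

For $u_*\in\mathcal M$, let

$$M(u_*)=\{\mu\in\mathcal S:\ h(x_{u_*,\mu}(1))=I(u_*)\}.$$

For $\mu\in\mathcal S$ and $\zeta\in R^m$, let $\psi_{\mu,\zeta}$ solve

$$\dot\psi=-f_x^T(t,x_{u_*,\mu}(t),u_*(t),\mu(t))\,\psi,\qquad\psi(1)=\zeta, \tag{3.3}$$

and put

$$J_{u_*}(u,\mu,\zeta)=\int_0^1\big\langle f_u^T(t,x_{u_*,\mu}(t),u_*(t),\mu(t))\,\psi_{\mu,\zeta}(t),\ u(t)-u_*(t)\big\rangle\,dt.$$

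**THEOREM 1** (Kaśkosz). *Under the hypotheses of Section 2, every minmax control $u_*$ satisfies*

$$\min_{u\in\mathcal M}\ \max_{\mu\in M(u_*)}\ \max_{\zeta\in\partial h(x_{u_*,\mu}(1))}J_{u_*}(u,\mu,\zeta)=0. \tag{3.4}$$

*In particular, $M(u_*)$ is nonempty and the maxima are attained.*

## 4. Proof of Theorem 1

**LEMMA 1.** *Let $K\subset R^N$ be compact and let $F$ be an $R^N$-valued integrand on $K\times V$. The absolutely continuous curves $y:[0,1]\to K$ that satisfy $\dot y=F(t,y,\mu(t))$ a.e. for some $\mu\in\mathcal S$ form a compact set in the uniform norm.*

*Proof.* Take such curves $y_n$, with disturbances $\mu_n$. Their derivatives have a common integrable bound. By the Arzelà–Ascoli theorem and weak compactness, we may assume that $y_n\to y$ uniformly and that (3.1) holds. Then

$$\Big|y_n(t)-y_n(0)-\int_0^tF(\tau,y(\tau),\mu_n(\tau))\,d\tau\Big|\le\int_0^1\max_{v\in V}\big|F(\tau,y_n(\tau),v)-F(\tau,y(\tau),v)\big|\,d\tau.$$

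The right side tends to $0$ by uniform continuity of $F(\tau,\cdot,\cdot)$ and dominated convergence. Applying (3.1) to $\mathbf 1_{[0,t]}(\tau)F(\tau,y(\tau),v)$, we get $y(t)=y(0)+\int_0^tF(\tau,y(\tau),\mu(\tau))\,d\tau$. ∎

Since $J_{u_*}$ vanishes at $u=u_*$, it suffices to fix $u\in\mathcal M$ and show that the double maximum in (3.4) exists and is nonnegative. Put $\bar u=u-u_*$ and $u_s=u_*+s\bar u$. By convexity, $u_s\in\mathcal M$ for $0\le s\le1$.

**Step 1. The enlarged system.** For $s\in[0,1]$ and $x,z\in R^m$, define

$$g(t,s,x,z,v)=\int_0^1\big[f_x(P_\theta)z+f_u(P_\theta)\bar u(t)\big]\,d\theta,\qquad P_\theta=(t,\,x+\theta sz,\,u_{\theta s}(t),\,v). \tag{4.1}$$

By (A2), $g$ is continuous in $(s,x,z,v)$, including at $s=0$, and

$$f(t,x,u_*(t),v)+s\,g(t,s,x,z,v)=f(t,x+sz,u_s(t),v). \tag{4.2}$$

This identity shows that $g$ is measurable in $t$ for $s>0$, and hence also for $s=0$ by continuity. Consider the system

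$$\dot s=0,\qquad\dot x=f(t,x,u_*(t),\mu(t)),\qquad\dot z=g(t,s,x,z,\mu(t)), \tag{4.3}$$

with $s\in[0,1]$, $x(0)=x_0$, $z(0)=0$ and $\mu\in\mathcal S$. For each $s$ and $\mu$ it has exactly one solution, and this solution satisfies

$$x=x_{u_*,\mu},\qquad x+sz=x_{u_s,\mu}. \tag{4.4}$$

Indeed, for $s>0$ the system is equivalent to (4.4), by (4.2). For $s=0$ its last equation is the linear equation

$$\dot z=f_x(t,x,u_*,\mu)\,z+f_u(t,x,u_*,\mu)\,\bar u, \tag{4.5}$$

whose coefficients are integrable.

By (4.4), the segment from $x(t)$ to $x(t)+sz(t)$ lies in $B$. So (A5) gives $|\dot z|\le l(t)(|z|+\|\bar u\|_\infty)$, and Gronwall's inequality gives

$$|z(t)|\le L\|\bar u\|_\infty,\qquad L=\exp\int_0^1l(t)\,dt. \tag{4.6}$$

Thus every solution stays in the compact set

$$K=\{(s,x,z):\ 0\le s\le1,\ \ x\in B,\ \ x+sz\in B,\ \ |z|\le L\|\bar u\|_\infty\}.$$

By (A4) and (A5), $F=(0,f,g)$ is an integrand on $K\times V$. The initial conditions are preserved by uniform limits. Hence, by Lemma 1, *the set $E$ of all endpoints $(s,x(1),z(1))$ of (4.3) is compact.*

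**Step 2. The condition in terms of $E$.** For a solution with $s=0$, equations (3.3) and (4.5) give $\frac d{dt}\langle\psi_{\mu,\zeta},z\rangle=\langle f_u^T\psi_{\mu,\zeta},\bar u\rangle$. Integrating,

$$J_{u_*}(u,\mu,\zeta)=\langle\zeta,z(1)\rangle.$$

By (3.2), the double maximum in (3.4) is therefore the maximum of $h^\circ(\xi;\eta)$ over

$$E_*=\{(\xi,\eta):\ (0,\xi,\eta)\in E,\ \ h(\xi)=I(u_*)\}.$$

This set is compact and $h^\circ$ is upper semicontinuous. It only remains to find one point of $E_*$ at which $h^\circ\ge0$.

**Step 3. Optimality.** Let $0<s\le1$. Since $I(u_s)\ge I(u_*)$, there is $v\in\mathcal N$ with $h(x_{u_s,v}(1))\ge I(u_*)-s^2$. Also $h(x_{u_*,v}(1))\le I(u_*)$, by (2.2). In view of (4.4), the endpoint $(s,\xi_s,\eta_s)\in E$ produced by $v$ satisfies

$$h(\xi_s)\ \le\ I(u_*)\ \le\ h(\xi_s+s\eta_s)+s^2. \tag{4.7}$$

Along some sequence $s\downarrow0$, these endpoints converge to a point $(0,\xi,\eta)\in E$. Both outer terms of (4.7) tend to $h(\xi)$. Hence $h(\xi)=I(u_*)$, that is, $(\xi,\eta)\in E_*$. Moreover, (4.7) gives

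$$\frac{h(\xi_s+s\eta_s)-h(\xi_s)}{s}\ge-s,$$

so $h^\circ(\xi;\eta)\ge0$. This proves Theorem 1. ∎

## 5. Suboptimal solutions

Steps 1 and 2 hold for an arbitrary $u_*\in\mathcal M$. The second theorem of [6] therefore follows too, by Ekeland's principle as in that paper. Put $d=2\max_{u\in U}|u|$.

**THEOREM 2** (Kaśkosz). *Assume the hypotheses of Section 2. Let $\varepsilon>0$, and let $w\in\mathcal M$ satisfy $I(w)\le\inf_{\mathcal M}I+\varepsilon$. Then some $u_\varepsilon\in\mathcal M$ satisfies $I(u_\varepsilon)\le I(w)$, $\|u_\varepsilon-w\|_\infty\le\sqrt\varepsilon$, and*

$$\max_{\mu\in M(u_\varepsilon)}\ \max_{\zeta\in\partial h(x_{u_\varepsilon,\mu}(1))}J_{u_\varepsilon}(u,\mu,\zeta)\ge-d\sqrt\varepsilon\qquad\text{for all }u\in\mathcal M.$$

*Proof.* By (4.4) and (4.6) with $s=1$, the bounded functional $I$ is Lipschitz on $\mathcal M$ in the $L^\infty$ metric, which is complete. Ekeland's principle [3] gives $u_\varepsilon$ with the first two properties and with

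$$I(u)\ge I(u_\varepsilon)-\sqrt\varepsilon\,\|u-u_\varepsilon\|_\infty\qquad\text{for all }u\in\mathcal M.$$

Take $u_*=u_\varepsilon$ in Section 4. Then (4.7) holds with $s^2+sd\sqrt\varepsilon$ in place of $s^2$. Step 3 now yields a point of $E_*$ at which $h^\circ\ge-d\sqrt\varepsilon$. ∎

## 6. Examples

The first example shows that Theorem 1 itself contains a closure statement like Lemma 1. Let $U$ be a single point, let $\xi$ be a limit of endpoints of (2.1), and take $h(x)=-|x-\xi|$. Then $I(u_*)=0$. The assertion $M(u_*)\ne\emptyset$ says exactly that $\xi$ is the endpoint of a relaxed trajectory.

The second example is taken from [6]:

$$\dot x=(u-v)^2,\qquad x(0)=0,\qquad U=V=[0,1],\qquad h(x)=-x.$$

Here $I\equiv0$, so $u_*\equiv0$ is a minmax control. For $u\equiv1$ we have $g=s-2v$, and the worst reply to $u_s$ is $v\equiv s$. It gives the points $(s,s^2,-s)\in E$, which satisfy (4.7) and tend to the origin, where $h^\circ(0;0)=0$.

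In this example $M(u_*)$ consists of $v\equiv0$ alone, and $\psi\equiv-1$. The Hamiltonian $\psi f=-u^2$ is not minimized over $U$ at $u=0$. So a global maximum principle of the kind in [11], with $\mathcal S$ as the parameter set, is false under (A1)–(A5) and cannot serve as a route to Theorem 1.
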